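\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\thetaa}{\boldsymbol{\theta}}
\newcommand{\bI}{\bar{I}}
\newcommand{\sM}{\mathcal{M}}

\title{PRIL Revisited: Mistake Bounds Using Pairs of Violated Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Manwani's mistake bound for PRIL, a Perceptron algorithm for ranking with interval labels. The proof is a single double count, in which we add up the inner products of all pairs of violated constraints. We first treat the ideal case. One more line gives the general case, with no embedding and no parameter to optimize. The general bound comes out stronger than the original, because the loss of the competing classifier is no longer multiplied by a factor depending on the number of classes. We also show that both of our bounds can hold with equality.
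\end{abstract}

\section{Introduction}
In ranking, or ordinal classification, the label to be predicted comes from an ordered list of $K$ classes. The severity of a disease is a typical example: reporting grade 4 for a patient of grade 1 is worse than reporting grade 2. The usual model computes a linear score and compares it with $K-1$ thresholds.

Large margin methods for this model are developed in \citet{Shashua} and \citet{Chu}. \citet{Li} regard each comparison with a threshold as a binary example in an extended space. \citet{Crammer} give the online algorithm PRank, and bound its loss by adapting the Perceptron argument of \citet{Block} and \citet{Novikoff}. An extension of their bound to negative margins is reported by \citet{Nakamura}.

An annotator may be able to supply only an interval containing the label. \citet{Antoniuk} study batch learning from such data. \citet{Manwani} extends PRank to this setting under the name PRIL, and passive-aggressive algorithms follow in \citet{Chandra}. The main result of \citet{Manwani} is a mistake bound for PRIL, proved first when an ideal classifier exists (Theorem~1 there) and then for arbitrary data (Theorem~2 there). The first proof follows two quantities from trial to trial and then estimates the second moment of the number of violations per trial. The second uses the embedding of \citet{Freund}.

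In this paper, we prove both theorems from one count over the finished run. We sum the inner products of all pairs of violated constraints. Pairs from different trials contribute at most zero in total, and there are few pairs from the same trial. The quantity being bounded is the squared norm of Block and Novikoff. Estimating a sum over all pairs in two ways is the device behind the bound of \citet{Plotkin} for codes. The step from the ideal to the general case follows the analysis of the multiclass Perceptron by \citet{Beygelzimer}. Our contribution is the short proof for PRIL that results, together with the sharp form of the bound. No outside result is used except the Cauchy--Schwarz inequality.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:pril} recalls the algorithm and proves the mistake bounds. Section~\ref{sec:tight} shows that they are attained. We compare with earlier proofs in Section~\ref{sec:compare} and conclude in Section~\ref{sec:conclusions}.

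\section{Ordinal Classification with Interval Labels}
\label{sec:setting}
A classifier is a vector $\vv=(\ww,\thetaa)\in\R^d\times\R^{K-1}$ of weights and thresholds. All norms are Euclidean, and $[n]=\{1,\ldots,n\}$. The input is a sequence $S=\{(\xx^t,y_l^t,y_r^t)\}_{t\in[T]}$ of instances $\xx^t\in\R^d$ with integer labels $1\le y_l^t\le y_r^t\le K$. The interval insensitive loss \citep{Antoniuk} of $\vv$ on example $t$ is
\begin{equation}
\label{eq:loss}
L_t(\vv)=\sum_{i=1}^{y_l^t-1}\I_{\{\ww\cdot\xx^t<\theta_i\}}
+\sum_{i=y_r^t}^{K-1}\I_{\{\ww\cdot\xx^t\ge\theta_i\}}.
\end{equation}
For $i\in[K-1]$, let $\ee_i$ be the $i$th unit vector of $\R^{K-1}$ and put
\[
z_i^t=\begin{cases}+1&i<y_l^t,\\ 0&y_l^t\le i<y_r^t,\\ -1&i\ge y_r^t,\end{cases}
\qquad\qquad
\av_i^t=z_i^t\,(\xx^t,-\ee_i).
\]
The $\av_i^t$ are signed versions of the extended examples of \citet{Li}, which also appear in \citet{Manwani}. Example $t$ places one constraint on the classifier for each $i$ in $\bI^t=\{i:z_i^t\ne0\}$. The margin of $\vv$ on this constraint is
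\[
\vv\cdot\av_i^t=z_i^t(\ww\cdot\xx^t-\theta_i).
\]
Throughout, we write
\[
R=\max_t\|\xx^t\|,\quad c=\min_t(y_r^t-y_l^t),\quad K_1=K-c-1,\quad B=K_1R^2+1.
\]
Directly from the definitions,
\begin{equation}
\label{eq:same}
|\bI^t|\le K_1
\qquad\text{and}\qquad
\av_i^t\cdot\av_j^t=z_i^tz_j^t\big(\|\xx^t\|^2+\I_{\{i=j\}}\big)\le R^2+\I_{\{i=j\}}.
\end{equation}
If $K_1=0$, there are no constraints and every loss is zero, so the original bounds hold trivially. We therefore assume $K_1\ge1$.

\section{Perceptron Ranking with Interval Labels}
\label{sec:pril}
At trial $t$, PRIL finds the constraints on which its margin is at most zero. For each such $i$, it adds $z_i^t\xx^t$ to the weights and subtracts $z_i^t$ from the $i$th threshold. Algorithm~\ref{alg:pril} is Algorithm~1 of \citet{Manwani} in our notation.

\begin{algorithm}[h]
\caption{PRIL \citep{Manwani}}
\label{alg:pril}
\begin{algorithmic}
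\STATE $\vv^1=(\ww^1,\thetaa^1)=\mathbf{0}$
\FOR{$t=1,\ldots,T$}
\STATE $\sM^t=\{i\in\bI^t:\vv^t\cdot\av_i^t\le0\}$
\STATE $\vv^{t+1}=\vv^t+\sum_{i\in\sM^t}\av_i^t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call $p=(t,i)$ a \emph{violation} if $i\in\sM^t$, and write $\av_p=\av_i^t$. Thus, $\vv^t$ is the sum of the $\av_p$ over all violations before trial $t$. Let $P$ be the set of violations in the whole run, and let $M=|P|$. Every threshold counted by $L_t(\vv^t)$ belongs to $\sM^t$, so
\[
\sum_{t=1}^TL_t(\vv^t)\le M.
\]
It is therefore enough to bound $M$.

\subsection{The Kernel Case}
The analysis below uses only inner products, so $\R^d$ may be replaced by any real Hilbert space. It thus covers kernel PRIL with a positive semidefinite kernel $\kappa$, where $R^2=\max_t\kappa(\xx^t,\xx^t)$.

\subsection{Analysis}
We first check that the iterates are valid ranking classifiers. This is Lemma~1 of \citet{Manwani}, and the use of integrality goes back to \citet{Crammer}. The mistake bounds do not depend on it.

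\begin{lemma}[Ordered thresholds]
At every trial, $\theta_1^t\le\cdots\le\theta_{K-1}^t$.
\end{lemma}
\begin{proof}
The gap $\theta_{i+1}^t-\theta_i^t$ is an integer and starts at zero. If $z_i^t\ne z_{i+1}^t$, then $z_i^t\ge0\ge z_{i+1}^t$, and trial $t$ cannot shrink the gap. If $z_i^t=z_{i+1}^t$, each of the two thresholds moves by $0$ or $-z_i^t$, and they move together when they are equal. So a zero gap stays zero, and a positive gap shrinks by at most one.
\end{proof}

We now prove the main theorem. The right-hand side below is the bound stated in Theorem~1 of \citet{Manwani}. The middle expression also occurs in the proof given there.

\begin{theorem}[Ideal case]
\label{thm:ideal}
Suppose that $\gamma>0$, $\|\vv^*\|=1$, and $\vv^*\cdot\av_i^t\ge\gamma$ for all $t\in[T]$ and $i\in\bI^t$. Then
\[
\sum_{t=1}^TL_t(\vv^t)\le\frac{K_1R^2+1}{\gamma^2}\le\frac{(R^2+1)(K-c-1)}{\gamma^2}.
\]
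\end{theorem}
\begin{proof}
Sum $\av_p\cdot\av_q$ over all ordered pairs of violations, charging each pair from different trials to its later member. The violations before trial $t$ add up to $\vv^t$, so
\begin{equation}
\label{eq:pairs}
\Big\|\sum_{p\in P}\av_p\Big\|^2
=\sum_{(t,i)\in P}\Big(\underbrace{2\,\vv^t\cdot\av_i^t}_{\le\,0\text{ as }i\in\sM^t}
+\underbrace{\sum_{j\in\sM^t}\av_j^t\cdot\av_i^t}_{\le\,B\text{ by (\ref{eq:same})}}\Big)\le BM.
\end{equation}
Hence $\gamma M\le\vv^*\cdot\sum_{p\in P}\av_p\le\sqrt{BM}$, which gives $M\le B/\gamma^2$. Finally, $B\le K_1(R^2+1)$.
\end{proof}

The count~(\ref{eq:pairs}) does not involve $\vv^*$, so it holds for every input sequence. This gives the general case at once. The right-hand side below is the bound in Theorem~2 of \citet{Manwani}.

\begin{theorem}[General case]
\label{thm:general}
Let $S$ be any input sequence, let $\gamma>0$, and let $\|\vv\|=1$. Put $d_i^t=\max(0,\gamma-\vv\cdot\av_i^t)$ and $D=\big(\sum_{t=1}^T\sum_{i\in\bI^t}(d_i^t)^2\big)^{1/2}$. Then
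\[
\sum_{t=1}^TL_t(\vv^t)\le\frac{\big(D+\sqrt{K_1R^2+1}\big)^2}{\gamma^2}
\le\frac{\big(D+\sqrt{R^2+1}\big)^2(K-c-1)}{\gamma^2}.
\]
\end{theorem}
\begin{proof}
Sum $\gamma\le d_i^t+\vv\cdot\av_i^t$ over the violations. By Cauchy--Schwarz and~(\ref{eq:pairs}),
\[
\gamma M\le\sum_{(t,i)\in P}d_i^t+\vv\cdot\sum_{p\in P}\av_p\le D\sqrt{M}+\sqrt{BM}.
\]
Thus, $M\le(D+\sqrt B)^2/\gamma^2$. Finally, $D+\sqrt B\le\sqrt{K_1}\,\big(D+\sqrt{R^2+1}\big)$.
\end{proof}

When $D$ is large, the leading term of our bound is $D^2/\gamma^2$. In the original bound it is $(K-c-1)D^2/\gamma^2$.

\section{Tightness of the Bounds}
\label{sec:tight}
We now show that the short argument loses nothing. This section is not needed for the proofs above.

\begin{theorem}
Fix integers $K\ge2$ and $0\le c\le K-2$, reals $R,D\ge0$, and an integer $T$ with $1\le T\le B$. There are an input sequence of length $T$ in $\R^T$, a unit vector $\vv$ and a number $\gamma>0$, having these values of $c$, $R$ and $D$, for which
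\[
\sum_{t=1}^TL_t(\vv^t)=\frac{(D+\sqrt B)^2}{\gamma^2}.
\]
For $D=0$, this is equality in the first bound of Theorem~\ref{thm:ideal}.
\end{theorem}
\begin{proof}
Let $I$ and $J$ be the $T\times T$ identity and all-ones matrices. Since $T\le B$, the matrix $(BI-J)/K_1$ is positive semidefinite. It is therefore the Gram matrix of vectors $\xx^1,\ldots,\xx^T\in\R^T$, which satisfy $\|\xx^t\|^2=R^2$ and $\xx^s\cdot\xx^t=-1/K_1$ for $s\ne t$. Give every example the label $[1,c+1]$. Its constraints are $i=c+1,\ldots,K-1$, each with $z_i^t=-1$.

If all constraints were violated before trial $t$, then $\ww^t=-K_1\sum_{s<t}\xx^s$, and $\ww^t\cdot\xx^t=t-1=\theta_i^t$ for every $i>c$. So all $K_1$ constraints are violated at trial $t$ as well, and all are counted in~(\ref{eq:loss}). By induction, the total loss is $M=K_1T$.

At the end of the run, $\ww^{T+1}\cdot\xx^t=T-B$ for every $t$, and $\theta_i^{T+1}=T$ for every $i>c$. Thus, $\vv^{T+1}\cdot\av_p=B$ for all $p\in P$, and summing over $p$ gives $\|\vv^{T+1}\|^2=BM$. Take $\vv=\vv^{T+1}/\sqrt{BM}$ and $\gamma=(D+\sqrt B)/\sqrt M$. All $M$ margins of $\vv$ equal $\sqrt{B/M}$. Hence each $d_i^t$ equals $D/\sqrt M$, their squares sum to $D^2$, and $(D+\sqrt B)^2/\gamma^2=M$.
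\end{proof}

\section{Comparisons With Other Proofs}
\label{sec:compare}
We compare with the original proofs and with the shortest related arguments known to us.
\begin{enumerate}
\item \textbf{The ideal case.} Following \citet{Crammer}, \citet{Manwani} derives one recursion for $\vv^t\cdot\vv^*$ and another for $\|\vv^t\|^2$, and telescopes both. The result involves the ratio $\sum_t|\sM^t|^2/\sum_t|\sM^t|$, which needs a further estimate. We sum over violations instead of trials. Each violation costs at most the same constant $B$ in~(\ref{eq:pairs}), so neither the recursions nor the ratio appear.

\item \textbf{The general case.} The original proof adds $T(K-1)$ coordinates, builds and normalizes a separator in the larger space, and optimizes a scale parameter. It also needs the lifted run to make the same updates, and the ideal-case bound to extend to lifted instances that vary with the threshold. The single display in the proof of Theorem~\ref{thm:general} replaces all of these steps.

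\item \textbf{Short proofs for other Perceptrons.} For binary labels, \citet{Mohri} obtain the analogue of~(\ref{eq:pairs}) by telescoping, and finish the separable case as we do. Their $L_2$ bound still uses the embedding. Theorem~1 of \citet{Beygelzimer} contains the multiclass analogue of the display that proves Theorem~\ref{thm:general}. Another classical route follows the distance from the iterate to a suitably scaled separator \citep{Duda}. The first two results concern one violation per trial, and PRIL is not a binary Perceptron run on the $\av_i^t$: once one vector of a trial is added, the others may no longer be violated. Unrolling the classical norm recursion does produce the terms of~(\ref{eq:pairs}). In the ideal case, our proof is therefore a more direct form of the classical argument, and we claim no new principle for the Perceptron itself.

\item \textbf{Reduction to structured prediction.} \citet{Milidiu} obtain the PRank bound by rewriting the algorithm as a structured Perceptron. That route treats exact labels, uses the ordering of the thresholds, and rests on a separate general mistake bound. Ours needs neither the ordering nor such a bound.
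\end{enumerate}

\section{Conclusions}
\label{sec:conclusions}
We derived the mistake bounds of PRIL, in the ideal and the general case, from one sum over pairs of violated constraints. The argument removes the factor $K-c-1$ from the term $D^2$ of the general bound, and the resulting bounds can hold with equality. The regret bound and the multiplicative algorithm of \citet{Manwani} are separate results, which we have not treated.

\end{document}
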